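# Billiards with Point Scatterers of Random Position and Strength: Extended States Repel, and Gaussian Amplitudes Imply GOE Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guhr and Stöckmann calculated the level correlations of a billiard with random point scatterers from two hypotheses, Gaussian wave function amplitudes and a random–matrix spectrum. They also read the loss of level repulsion as a sign of localization. We prove that the wave functions do govern the levels in this way. The billiard is time reversal invariant, of arbitrary shape, and contains a Poisson process of point scatterers. Their mean number diverges, and their inverse strengths have a fixed positive density on the real line. The energy is averaged over many spacings, and a priori bounds on the density of states and the local Green function are assumed.

If each single eigenfunction has a Gaussian value distribution, then every limit of the local level process is the sine process of the Gaussian Orthogonal Ensemble (GOE), of possibly random density. It suffices that the eigenfunctions are extended and that their $L^1$ norm is self–averaging. Extendedness alone implies level repulsion and zero level compressibility. The same implications hold for the Anderson model on arbitrary finite graphs, at any disorder, if the single–site density is bounded and positive.

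## 1. Introduction

Two conjectures describe wave systems that are chaotic or metallic. According to Berry [1], the eigenfunctions look like Gaussian random waves. According to Bohigas, Giannoni and Schmit [2], the levels are correlated like those of a Gaussian random matrix. In the theory of disorder they are joined by a working rule: extended states repel each other, so that uncorrelated levels signal localization. The non–linear $\sigma$–model supports all three statements [3, 4]. It is also expected that the level compressibility vanishes for extended states and becomes positive at a mobility edge [5].

All of this enters the work of Stöckmann [6] and of Guhr and Stöckmann [7] on billiards with randomly distributed point scatterers, which builds on Ref. [8]. There the average over the positions is replaced by an average over Gaussian amplitudes, and the spectrum of the empty billiard by that of a random matrix. Sine–kernel correlations follow in the bulk, and their decay in the tails is compared with a mobility edge. Two questions remain. Is the random–matrix input needed, or does the amplitude distribution already dictate the correlations? And does the absence of repulsion say anything about the eigenfunctions? The averaged model of Ref. [7] cannot decide, because it is unitarily invariant.

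Rigorously, the link between eigenfunctions and levels is understood on the insulating side, where exponential localization implies Poisson statistics [9, 10]. On the metallic side, GOE statistics is known at weak disorder for long thin boxes [11], for random regular graphs [12] and, by recent work of Yang and Yin [13], for lattice tori of dimension at least three with polynomially small disorder. The last proof needs a local law, control of products of four eigenvector entries, and the universality of Dyson Brownian motion [14]. Another route leads through the loop equations [15]. Gaussian eigenfunctions were obtained on random regular graphs in Ref. [16]. We know of no earlier theorem which, for general geometry and disorder strength, deduces repulsion from delocalization, or GOE statistics from the value distribution of single eigenfunctions.

Here we prove both implications. We need time reversal invariance, a diverging Poisson number of scatterers whose inverse strengths have a positive density, an average over the energy, and two a priori bounds which fix the energy scale. There is no condition on the shape and no small parameter. The properties of the eigenfunctions are hypotheses: we do not prove Berry's conjecture or delocalization for any particular billiard.

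The starting point is that a few more scatterers do not change the law of the system, whatever their strengths. This is an analogue of stochastic stability in spin glasses [17]. We use it in three ways.

- Tuned strengths turn a dense set of superpositions into eigenfunctions. A property of single eigenfunctions thereby passes to all superpositions.
- Cauchy distributed strengths act as absorbers, as in the model of Lloyd [18].
- Once the amplitudes are jointly Gaussian, suitably correlated strengths act as one matrix from the Lorentzian ensemble [19].

We also borrow from the theory of stationary Herglotz functions [20], from the equimeasurability theorem for $L^p$ isometries [21], and from Minami's estimate [10]. That the sine process is invariant under a Gaussian rank–one perturbation is known [8, 22]. Our argument runs in the opposite direction.

Section 2 contains the model, the results and the tools. Self–averaging eigenfunctions are treated in Section 3, and general extended ones in Section 4. We conclude in Section 5.

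## 2. The Model and its Microscopic Limit

After defining the model in Sec. 2.1, we state the results in Sec. 2.2 and construct the limit in Sec. 2.3. Secs. 2.4 to 2.6 study the insertion of further scatterers.

### 2.1 Setup of the Model

We consider a sequence of systems labelled by $N\to\infty$. Let $\Omega$ be a bounded domain of volume $V$ in two or three dimensions. Let $H_0$ be the Dirichlet operator $-\Delta$ plus a bounded real potential. It may already contain finitely many point scatterers, and it may be random. We also admit a set $\Omega$ of $V$ points with a real symmetric matrix $H_0$. The average over $x\in\Omega$ is written $\langle\cdot\rangle$.

A scatterer of inverse strength $\alpha\in\mathbb R$ at the point $w$ changes the Green function according to [23]

$$G(x,y)\ \longrightarrow\ G(x,y)-\frac{G(x,w)\,G(w,y)}{\alpha+G(w,w)} .\tag{1}$$

In the billiard, $G(w,w)$ is defined by subtracting the usual real singular term. The operator $H$ is obtained from $H_0$ by adding the scatterers $\zeta=(w,\alpha)$ of an independent Poisson process $\omega$ of intensity

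$$L\,d\zeta,\qquad d\zeta=\frac{dw}{V}\,\sigma(\alpha)\,d\alpha .$$

The probability density $\sigma$ is positive almost everywhere and independent of $N$. The mean number $L$ tends to infinity, as slowly or as fast as one likes.

The energy $E$ is independent and uniform in an interval $I$ with $V|I|\to\infty$. From the eigenvalues $E_j$ of $H$ we form the levels $\lambda_j=V(E_j-E)$, in increasing order with $\lambda_0<0\le\lambda_1$. The real orthogonal eigenfunctions $u_j$ are normalized by $\langle u_j^2\rangle=1$. For missing indices we put $\lambda_j=\pm\infty$ and $u_j=0$. The Green function at the energy $E+z/V$ is then

$$G(x,y;z)=\sum_j\frac{u_j(x)u_j(y)}{\lambda_j-z}.$$

Throughout we make two assumptions.

**(A1)** There is a constant $C$ such that $\limsup_N\mathbb E\sum_j\eta/(\lambda_j^2+\eta^2)\le C$ for all $\eta\ge1$.

**(A2)** For uniform $x$, the random variables $G(x,x;i)$ are tight.

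They say that the mean spacing is at least of order $1/V$ and that the scatterers are not asymptotically transparent.

Let $\mu_N$ be the distribution of $\big((u_j(x))_{j\in\mathbb Z},\ \mathrm{Re}\,G(x,x;i)\big)$ for uniform $x$, at given $H$ and $E$. The pairs $(\lambda,\mu_N)$ are tight for the product topologies. We call each subsequential limit in law $(\lambda,\mu)$ a *microscopic limit*. Its levels form a stationary point process. We write $\mathcal N$ for their counting measure and $\varrho=\lim_{T\to\infty}\mathcal N[0,T]/T$ for their density, which may be random.

### 2.2 Statement of the Results

The following conditions are required for every fixed $\ell$ and $\epsilon>0$. The maxima run over all $j$ with $|\lambda_j|\le\ell$.

**(W1)** No mass concentrates on a vanishing part of the volume:
$$\lim_{s\to\infty}\limsup_N\ \mathbb P\Big(\max_j\langle u_j^2\,1_{|u_j|>s}\rangle>\epsilon\Big)=0 .$$

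**(W2)** The eigenfunctions fill the volume:
$$\lim_{s\to0}\limsup_N\ \mathbb P\Big(\max_j\langle 1_{|u_j|<s}\rangle>\epsilon\Big)=0 .$$

**(W3)** The $L^1$ norm is self–averaging: for some non–random numbers $m_N$,
$$\lim_N\ \mathbb P\Big(\max_j\big|\langle|u_j|\rangle-m_N\big|>\epsilon\Big)=0 .$$

We call the eigenfunctions *extended* if (W1) and (W2) hold. By *Berry's conjecture* we mean that the value distributions of the single functions $u_j$ with $|\lambda_j|\le\ell$ converge in probability to the standard Gaussian. It implies all three conditions. It makes no statement on the joint distribution of different eigenfunctions.

Let $\mathrm{Sine}_1$ denote the bulk limit of the GOE with unit density.

**Theorem 1.** *In the model of Sec. 2.1, assume (A1), (A2) and (W1)–(W3). Then every microscopic limit has the following properties on the event $\varrho>0$.*

*(a) Under $\mu$ one has $u_j=r\,g_j$. The $g_j$ are independent standard Gaussians, and the common factor $r>0$ is independent of them.*

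*(b) Conditionally on $\varrho$, the unfolded levels $\varrho\lambda_j$ form the process $\mathrm{Sine}_1$.*

*In particular, under (A1) and (A2), Berry's conjecture implies (b), and (a) with $r=1$.*

**Theorem 2.** *In the model of Sec. 2.1, assume (A1), (A2) and (W1). For every microscopic limit and every $\varrho_0<\infty$ the following holds.*

*(a) The level compressibility vanishes:*
$$\mathbb E\big[(\mathcal N[0,T]-\varrho T)^2;\ \varrho\le\varrho_0\big]=o(T),\qquad T\to\infty .$$

*(b) If (W2) holds as well, the levels repel. With $n_\eta=\mathcal N[-\eta,\eta]$,*
$$\mathbb E\big[n_\eta(n_\eta-1);\ \varrho\le\varrho_0\big]=o(\eta^2),\qquad\eta\to0 .$$

For Poisson levels the two expectations would be $\varrho T$ and $4\varrho^2\eta^2$. In this model, uncorrelated levels of positive density therefore force (W1) to fail.

**Corollary 3.** *Let $H=A+\mathrm{diag}(v_x)$, where $A$ is any real symmetric matrix of size $V\to\infty$. Let the $v_x$ be independent, with a fixed density which is bounded and almost everywhere positive. Choose the energy as in Sec. 2.1. Then (A1) and (A2) hold automatically, and the implications of Theorems 1 and 2 are valid for $H$, without added scatterers.*

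The corollary is deduced in Appendix A. It covers Gaussian disorder of any strength.

Two examples illustrate the conditions. Let $H_0$ be a matrix with Haar distributed eigenvectors, and let $L\ll\min(V,V|I|)$. The eigenvectors near $E$ have vanishing mass on the occupied sites and are rotation invariant on the others, so Berry's conjecture holds. The direct sum of two independent copies satisfies (W1) and (W3) but has no level repulsion. Thus (W2) cannot be dropped.

### 2.3 The Microscopic Limit

We assume (W1) from now on and fix a convergent subsequence. Under (W3) we also arrange $m_N\to m$. For $\ell\ge1$, (A1) gives

$$\limsup_N\mathbb E\,\#\{|\lambda_j|\le\ell\}\le2C\ell,\qquad \limsup_N\mathbb E\sum_{|\lambda_j|>\ell}\lambda_j^{-2}\le\frac{2C}{\ell}.\tag{2}$$

By (W1), orthonormality survives in the limit. For finite levels,

$$\int u_ju_l\,d\mu=\delta_{jl}.\tag{3}$$

Let $w_1,w_2,\dots$ be independent uniform points, called *probes*. In the limit they are independent samples from $\mu$. In the eigenbasis we define an operator on $\ell^2$, vectors in $\ell^2$, and scalars by

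$$G(z)=\mathrm{diag}\frac1{\lambda_j-z},\qquad \Gamma_a(z)=\Big(\frac{u_j(w_a)}{\lambda_j-z}\Big)_j,\qquad \mathsf G_{ab}(z)=G(w_a,w_b;z).$$

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $\Gamma$ for the matrix with columns $\Gamma_1,\dots,\Gamma_K$, and $\eta=\mathrm{Im}\,z$. Then

$$\mathsf G(z)-\mathsf G(z')=(z-z')\,\Gamma(z)^T\Gamma(z'),\qquad \mathrm{Im}\,\mathsf G(z)=\eta\,\Gamma^*\Gamma .\tag{4}$$

By (2), the levels beyond $\ell$ contribute $O(1/\ell)$ in mean square to $G(i)$, to $\Gamma_a(i)$ and to $\mathsf G_{ab}(i)$ for $a\ne b$. The real part of $\mathsf G_{aa}(i)$ is a coordinate of the probe. Hence all these objects converge jointly in law, $G$ in the norm $\|\cdot\|_2$. By (4), the convergence is locally uniform in $z$ away from the limiting levels.

Replacing $E$ by $E+t/V$ changes its law by $o(1)$ in total variation. The limit is therefore stationary under $z\to z+t$, with the levels relabelled. The ergodic theorem gives

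$$\mathrm{Tr}\,\mathrm{Im}\,G(i\eta)\to\pi\varrho\quad\text{in }L^1,\qquad\eta\to\infty .\tag{5}$$

If $\varrho=0$ there are no levels, and otherwise all $\lambda_j$ are finite. Almost surely $0$ is not a level.

For a probe $x$ put $D(x;z)=G(x,x;z)$ and $f(z)=1/(i+D(x;z))$. The function $f$ is analytic, bounded by one and stationary, with $\mathrm{Im}\,f<0$. Its value at $i\eta$ is a Poisson average of $f(t+i)$. By the mean ergodic theorem, $f(i\eta)$ converges in $L^2$ to a conditional expectation of $f(i)$, which cannot vanish. The spectral representation of the process $f(t+i)$ also shows that $\eta f'(i\eta)\to0$ in $L^2$. Thus, as $\eta\to\infty$,

$$D(x;i\eta)\to\kappa(x)\ \text{ in probability},\qquad \mathbb E|f'(i\eta)|=o(1/\eta).\tag{6}$$

The limit $\kappa$ is finite, has $\mathrm{Im}\,\kappa\ge0$, and is unchanged by energy shifts (compare Ref. [20]). We write $\kappa_a=\kappa(w_a)$.

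Now insert scatterers with $\alpha=\mathrm{diag}(\alpha_1,\dots,\alpha_K)$ at the first $K$ probes. We allow $\mathrm{Im}\,\alpha_a\ge0$. Iterating (1) gives

$$R=(\alpha+\mathsf G)^{-1},\qquad\Psi=\Gamma R,\qquad G^\alpha=G-\Gamma R\,\Gamma^T .\tag{7}$$

At a further probe $x$ we have $\Gamma^\alpha_x=\Gamma_x-\Gamma R\,\mathsf G_{\cdot x}$ and $D^\alpha(x)=D(x)-\mathsf G_{x\cdot}R\,\mathsf G_{\cdot x}$. By (4), invertibility does not depend on $z$ in the upper half plane, and it holds for almost every choice of the real $\alpha_a$. Direct calculation from (4) gives the usual identities

$$G^\alpha(z)-G^\alpha(z')=(z-z')\,G^\alpha(z)G^\alpha(z'),\tag{8}$$

$$\mathrm{Im}\,G^\alpha=\eta\,G^\alpha G^{\alpha*}+\Psi\,(\mathrm{Im}\,\alpha)\,\Psi^*,\tag{9}$$

$$\partial_zD^\alpha(x)=(\Gamma_x^\alpha)^T\Gamma_x^\alpha,\qquad \mathrm{Im}\,D^\alpha(x)\ge\eta\|\Gamma^\alpha_x\|^2 .\tag{10}$$

Since $\Gamma_x^\alpha=G^\alpha u(x)$ in $L^2(\mu)$, equation (3) yields

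$$\int\|\Gamma_x^\alpha\|^2\,d\mu(x)=\|G^\alpha\|_2^2 .\tag{11}$$

For real $\alpha$, the non–zero eigenvalues of $G^\alpha(z)$ are $1/(\lambda^\alpha_j-z)$, where $\lambda^\alpha$ is the limit of the levels of the enlarged systems. A perturbation of finite rank does not change the density, so $\lambda^\alpha$ again has density $\varrho$.

### 2.4 Stability under the Insertion of Scatterers

**Lemma 4.** *Let $\alpha\in\mathbb R^K$ be random. Suppose that, given $(\lambda,\mu)$ and all probes, it has a Lebesgue density which depends only on $\kappa_1,\dots,\kappa_K$. Then the levels and the Green functions at any further probes have the same joint law before and after the insertion.*

*Proof.* We work at finite $N$ and put
$$\phi(\omega,\zeta)=p\big(G_\omega(w,w;i\eta)\big)\,h(\alpha),\qquad\bar\phi(\omega)=\int\phi(\omega,\zeta)\,d\zeta,$$
where $p$ and $h$ are real Lipschitz functions bounded by one. For any $F$ with $|F|\le1$, which may also depend on $H_0$ and $E$, Mecke's formula states

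$$\mathbb E\int F(\omega+\zeta)\,\phi(\omega,\zeta)\,d\zeta=\mathbb E\,F(\omega)\,\frac1L\sum_{\zeta\in\omega}\phi(\omega-\zeta,\zeta).$$

The isometry formula for Poisson integrals [24] gives

$$\mathbb E\Big|\frac1L\sum_{\zeta\in\omega}\phi(\omega-\zeta,\zeta)-\bar\phi(\omega)\Big|^2\le\frac1L+\mathbb E\iint|\phi(\omega+\zeta',\zeta)-\phi(\omega,\zeta)|^2\,d\zeta\,d\zeta' .\tag{12}$$

For $\phi=1$, this shows that $\omega+\zeta_1+\dots+\zeta_K$ and $\omega$ are at total variation distance at most $K/\sqrt L$.

In general, adding $\zeta'$ changes $G(w,w;i\eta)$ by $-G(w,w')^2/(\alpha'+G(w',w'))$. By (A1), the modulus of the numerator has mean at most $(C+o(1))/\eta$. The denominator is bounded away from zero in probability, uniformly in $N$ and $\eta$, because $\alpha'$ is independent with a fixed density. So the last term of (12) is $o(1)$, where now $N\to\infty$ is followed by $\eta\to\infty$.

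This is the case $K=1$ of the following statement, which is uniform in $F$:

$$\mathbb E\int F(\omega+\zeta_1+\dots+\zeta_K)\prod_a\phi_a(\omega,\zeta_a)\,d\zeta_a=\mathbb E\,F(\omega)\prod_a\bar\phi_a(\omega)+o(1).$$

For the induction step, replace $\omega$ by $\omega+\zeta_1$ in the factors $a\ge2$, and use the case $K=1$ to remove $\zeta_1$. This produces a factor $\bar\phi_1(\omega)$. Replace it by $\bar\phi_1(\omega+\zeta_2+\dots+\zeta_K)$ and absorb it into $F$. Both replacements cost $o(1)$, by the estimate just made and the total variation bound.

Now let $F$ be a bounded continuous function of the levels and of the Green functions at further probes, averaged over these probes. In the double limit, (6) gives

$$\mathbb E\big[F^{\rm after}\,P(\kappa,\alpha)\big]=\mathbb E\big[F^{\rm before}\,P(\kappa,\alpha)\big]$$

for $P=\prod_ap_a(\kappa_a)h_a(\alpha_a)$, where the $\alpha_a$ are independent with density $\sigma$. By a monotone class argument, this extends to all integrable $P$. We take for $P$ the prescribed density divided by $\prod_a\sigma(\alpha_a)$. On the right hand side it integrates to one. ∎

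The density $\varrho$ is unchanged by shifts and by insertions. Stationarity and Lemma 4 therefore survive conditioning on $\{0<\varrho\le\varrho_0\}$. From now on we condition on this event. It suffices to prove the theorems under this conditioning, for every $\varrho_0$.

### 2.5 The Eigenfunctions after an Insertion

Let $\alpha\in\mathbb R^K$, and let $t$ be real and not a level. Suppose that the kernel of $\alpha+\mathsf G(t)$ is spanned by one real vector $q$, and that $c=\Gamma(t)q\ne0$. We then call $c$ an *inserted state* for $\alpha$. It defines the function $c\cdot u=\sum_jc_ju_j$ in $L^2(\mu)$.

**Lemma 5.** *Almost surely the following holds.*

*(a) Under (W3), $\int|c\cdot u|\,d\mu=m\|c\|$ for every $\alpha$ and every inserted state $c$.*

*(b) Under (W2), each $u_j$ is non–zero $\mu$–almost everywhere, and $\mathsf G_{ab}(0)\ne0$ for $a\ne b$.*

*Proof.* We realize the convergence of Sec. 2.3 almost surely, by Skorokhod's theorem. Since $q^T\mathsf G'(t)q=\|c\|^2>0$, the point $t$ is a simple zero of $\det(\alpha+\mathsf G)$. It therefore persists at large finite $N$, and also under small changes of $\alpha$, with continuous dependence of $c$.

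At finite $N$ it gives a simple eigenvalue of the enlarged system. The coefficient vector of the eigenfunction converges to $c$ in $\ell^2$. Truncating to finitely many coefficients and using orthonormality, we see that its value distribution converges to the law of $c\cdot u$ under $\mu$.

Draw the $\alpha_a$ from $\sigma$. The enlarged system is within $K/\sqrt L$ of the original one in total variation, so it inherits (W2) or (W3). By Fatou's lemma, almost surely and for almost every $\alpha$, all inserted states satisfy $\mu(c\cdot u=0)=0$ under (W2), and $\int|c\cdot u|\,d\mu=m\|c\|$ under (W3). The second identity extends to every $\alpha$ by continuity. This proves (a).

The first part of (b) is the limit of (W2). It shows that $D(w_1;\cdot)$ has a pole at every level. Hence $\alpha_1+D(w_1;\cdot)$ has a zero $t$ between two distinct neighbouring levels. The corresponding inserted state is the function $G(\cdot,w_1;t)$, which almost surely does not vanish at $w_2$. So the meromorphic function $\mathsf G_{12}$ is not identically zero. By stationarity, $0$ is almost surely not one of its zeros. ∎

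### 2.6 Absorbing Scatterers

Fix a measurable function $\beta$ with values in the open upper half plane, and put $\beta_a=\beta(\kappa_a)$. Given the probes, let $\alpha_1,\dots,\alpha_K$ be independent Cauchy variables with centres $\mathrm{Re}\,\beta_a$ and widths $\mathrm{Im}\,\beta_a$. For $0\le k\le K$, a subscript $k$ refers to the parameters
$$(\beta_1,\dots,\beta_k,\alpha_{k+1},\dots,\alpha_K).$$
Thus $k$ of the $K$ scatterers absorb. Let $\mathcal F_k$ be generated by $(\lambda,\mu)$, all probes, and $\alpha_{k+1},\dots,\alpha_K$.

By (1) and (10), the quantities $G^\alpha$, $D^\alpha(x)$ and $(i+D^\alpha(x))^{-1}$ are bounded analytic functions of each $\alpha_a$ in the upper half plane. The Poisson formula gives Lloyd's identities

$$G_k=\mathbb E[G_0|\mathcal F_k],\qquad D_k=\mathbb E[D_0|\mathcal F_k],\qquad\frac1{i+D_k}=\mathbb E\Big[\frac1{i+D_0}\Big|\mathcal F_k\Big].\tag{13}$$

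Lemma 4 applies to the system with $k=0$.

**Lemma 6.** *Uniformly in $K\ge k$:*

*(a) $\eta\,\mathbb E\|G_k(i\eta)\|_2^2\to0$ whenever $k/\eta\to\infty$ with $\eta\ge1$.*

*(b) For fixed $\eta\ge1$, $\mathrm{Tr}\,\mathrm{Im}\,G_k(i\eta)\to\pi\varrho$ in $L^1$ as $k\to\infty$.*

*Proof.* (a) Take a further probe $x$ and put $y=\eta\|\Gamma_{k,x}\|^2$. By (11), we have to show that $\mathbb Ey\to0$.

Place one more absorber at $x$, with $\beta_x=\beta(\kappa(x))$. Its column in $\Psi$ is $\Gamma_{k,x}/(\beta_x+D_k(x))$. The $k+1$ absorbers are exchangeable. The trace of (9), together with (13) and Lemma 4, gives

$$\mathbb E\Big[\frac{\mathrm{Im}\,\beta_x}{|\beta_x+D_k(x)|^2}\ y\Big]\le\frac{\pi\varrho_0\,\eta}{k+1}.$$

The variables $D_k(x;i\eta)$ are tight, uniformly in $k$, $K$ and $\eta\ge1$. Indeed, the imaginary part of the last identity in (13) gives
$$|i+D_k|^{-1}\ge\mathbb E\big[\,|i+D_0|^{-2}\,\big|\,\mathcal F_k\big],$$
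and $D_0$ has the law of $D$, which is tight by (6). It follows that $y\to0$ in probability.

By (10) and (13), $y\le\mathbb E[\mathrm{Im}\,D_0|\mathcal F_k]$. The variables $\mathrm{Im}\,D(x;i\eta)$ are Poisson averages of the integrable stationary process $\mathrm{Im}\,D(x;t+i)$. They are therefore uniformly integrable, and so are the variables $y$. Hence $\mathbb Ey\to0$.

(b) By (8) and (a), the values of $\mathrm{Tr}\,\mathrm{Im}\,G_k$ at $i\eta$ and at $i\eta'$ differ by $o(1)$ in $L^1$, for every fixed $\eta'\ge1$. By (13) and Lemma 4,
$$\mathbb E|\mathrm{Tr}\,\mathrm{Im}\,G_k(i\eta')-\pi\varrho|\le\mathbb E|\mathrm{Tr}\,\mathrm{Im}\,G(i\eta')-\pi\varrho| .$$
This is small for large $\eta'$, by (5). ∎

The lemma extends towards the real axis. If $\|G_k(i)\|_2\le\epsilon\le1/2$, then (8) and a Neumann series give, for $|z-i|\le1$,

$$\|G_k(z)\|_2\le2\epsilon,\qquad|\mathrm{Tr}\,\mathrm{Im}\,G_k(z)-\mathrm{Tr}\,\mathrm{Im}\,G_k(i)|\le2\epsilon^2 .\tag{14}$$

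## 3. Correlations for Self–Averaging Eigenfunctions

In this section (W1)–(W3) are assumed. We determine the amplitudes in Sec. 3.1 and the levels in Sec. 3.2.

### 3.1 Joint Distribution of the Amplitudes

We first show that, almost surely,

$$\int|c\cdot u|\,d\mu=m\|c\|\qquad\text{for all real }c\in\ell^2 .\tag{15}$$

Take $q\in\mathbb R^K$ with non–zero entries and choose $\alpha_a=-(\mathsf G(0)q)_a/q_a$, so that $(\alpha+\mathsf G(0))q=0$. The matrix $\mathrm{diag}(q)(\alpha+\mathsf G(0))\mathrm{diag}(q)$ has vanishing row sums. By Kirchhoff's theorem, its principal minors of order $K-1$ equal

$$\pm\sum_{\text{trees}}\ \prod_{\text{edges }ab}q_aq_b\,\mathsf G_{ab}(0),$$

where the sum runs over the spanning trees on $K$ vertices. For $K\ge2$, the monomial $q_1^{K-1}q_2\cdots q_K$ arises only from the star centred at $1$. Its coefficient is non–zero by Lemma 5(b). So the kernel is one–dimensional for generic $q$.

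Lemma 5(a) and continuity now give (15) on the closed span of all the vectors $\Gamma_a(0)$. This span is the whole space. Indeed, by (3) and the law of large numbers, $K^{-1}\sum_{a\le K}\Gamma_a(0)\Gamma_a(0)^T$ converges to the injective operator $G(0)^2$. This proves (15). Note that $m>0$ by (3).

Next we use the equimeasurability argument of Ref. [21]. Under the probability measure $|u_0|\,d\mu/m$, a finite sum $X=\sum_{j\ne0}c_ju_j/u_0$ satisfies
$$\mathbb E|t+X|=(t^2+\|c\|^2)^{1/2}$$
for all real $t$. The second derivative in $t$ determines the law of $X$, and so the joint law of the ratios $u_j/u_0$ is determined. The standard Gaussian product measure $\gamma$ also satisfies (15), with its own constant. Since $u_0\ne0$ almost everywhere, the laws of the ratios under $\mu$ and under $\gamma$ are equivalent.

It follows that
$$r^2=\lim_{n\to\infty}\frac1n\sum_{j=1}^nu_j^2$$
exists in $(0,\infty)$, $\mu$–almost everywhere. Up to a common sign, $g=u/r$ is a function of the ratios, and under $\gamma$ the same function returns $\pm u$. So the law of $g$ is absolutely continuous with respect to $\gamma$.

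This remains true if $\mu$ is weighted by a bounded function of $(r,\kappa)$. Every density can be approximated in $L^1(\gamma)$ by functions of finitely many coordinates. Hence, as $n\to\infty$, the shifted sequence $(g_{n+j})_j$ becomes standard Gaussian and independent of $(r,\kappa)$, in the product topology.

Let $\mu^{(t)}$ be the joint law of $\kappa$ and of the amplitudes, labelled from the energy $t$. We have just seen that $\mu^{(t)}$ converges almost surely as $t\to\infty$. But it is a stationary process in $t$, so $\mu^{(0)}$ equals the limit. Thus $g$ itself is standard Gaussian and independent of $(r,\kappa)$. This proves Theorem 1(a).

We have $\int r^2d\mu=1$ and $m=\sqrt{2/\pi}\int r\,d\mu$. Under Berry's conjecture $m=\sqrt{2/\pi}$, which forces $r=1$. In general, (5), (6) and a variance estimate give

$$\mathrm{Im}\,\kappa=\lim_{\eta\to\infty}r^2\sum_j\frac{\eta\,g_j^2}{\lambda_j^2+\eta^2}=\pi\varrho\,r^2>0 .\tag{16}$$

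### 3.2 Correlations of the Levels

Put $\kappa=\mathrm{diag}(\kappa_1,\dots,\kappa_K)$, and normalize the probes by

$$\widehat\Gamma=\Gamma\,(\mathrm{Im}\,\kappa)^{-1/2},\qquad Y=(\mathrm{Im}\,\kappa)^{-1/2}(\mathsf G-\mathrm{Re}\,\kappa)(\mathrm{Im}\,\kappa)^{-1/2}.$$

The vectors $\mathbf g_j=(g_j(w_a))_{a\le K}$ are independent standard Gaussians, independent of the levels. By (16), row $j$ of $\widehat\Gamma$ is $(\pi\varrho)^{-1/2}\mathbf g_j^T/(\lambda_j-z)$. Since $\mathsf G(i\eta)\to\kappa$ in probability,

$$Y(z)=\frac1{\pi\varrho}\lim_{\eta\to\infty}\sum_j\mathbf g_j\mathbf g_j^T\Big(\frac1{\lambda_j-z}-\frac{\lambda_j}{\lambda_j^2+\eta^2}\Big).$$

Given the levels, the pair $(\widehat\Gamma O,\,O^TYO)$ therefore has the same law as $(\widehat\Gamma,Y)$ for every orthogonal matrix $O$.

We recall three facts on a matrix $U$ from the Circular Orthogonal Ensemble (COE) of size $K$ [25].

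- Its law is invariant under $U\to JUJ^T$ for unitary $J$.
- Its eigenvectors $o_l$ form a Haar orthogonal matrix, independent of the eigenvalues.
- If the eigenvalues are written $\exp(2\pi iy_l/K)$ with $|y_l|\le K/2$, then the $y_l$ have a joint density and unit intensity, and they converge to $\mathrm{Sine}_1$.

The real symmetric matrix $T=i(U+1)(U-1)^{-1}$ is the Lorentzian ensemble [19]. Its eigenvalues are $\tau_l=\cot(\pi y_l/K)$.

Take $T$ independent of everything else, and insert scatterers with
$$\alpha_a=-\mathrm{Re}\,\kappa_a+\tau_a\,\mathrm{Im}\,\kappa_a .$$
The new resolvent is $G-\widehat\Gamma(\tau+Y)^{-1}\widehat\Gamma^T$. By the rotation invariance, the diagonal matrix $\tau$ may be replaced by the full matrix $T$. We now set $z=0$. By Lemma 4, *for every $K$* the non–zero eigenvalues of

$$\widetilde G=G-\widehat\Gamma\,(T+Y)^{-1}\widehat\Gamma^T\tag{17}$$

have the same law as the numbers $1/\lambda_j$. It remains to let $K\to\infty$.

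We compare (17) with the absorbing system for $\beta(\kappa)=-\bar\kappa$. Its resolvent is $G_K=G-\widehat\Gamma(i+Y)^{-1}\widehat\Gamma^T$. Introduce the real matrix $\Phi$ and the symmetric unitary matrix $J$ by

$$\Phi=\widehat\Gamma\,(1+Y^2)^{-1/2},\qquad J=(Y-i)(1+Y^2)^{-1/2}.$$

Then $\mathrm{Im}\,G_K=\Phi\Phi^T$. With $\widehat R=(i+Y)^{-1}$ we have

$$(T+Y)^{-1}=\widehat R-\widehat R\,\big[(T-i)^{-1}+\widehat R\big]^{-1}\widehat R,\qquad (T-i)^{-1}+\widehat R=\frac{U-J^2}{2i}.$$

The matrix $U'=J^{-1}UJ^{-1}$ is again from the COE, and independent of the levels and the probes. Substitution gives the exact formula

$$\widetilde G=\mathrm{Re}\,G_K+\Phi X\Phi^T,\qquad X=i\,\frac{U'+1}{U'-1}.\tag{18}$$

From here on, $y_l$ and $o_l$ refer to $U'$. Let $Q=\Phi^T\Phi$. Lemma 6 and (14) show that, in probability,

$$\|\mathrm{Re}\,G_K\|_2\to0,\qquad\|Q\|_2\to0,\qquad\mathrm{Tr}\,Q\to\pi\varrho .\tag{19}$$

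Split $X=X'+X''$, where $X'$ contains the eigenvalues with $|y_l|\le\ell$. For Haar vectors, $K\,o_l^TQo_{l'}$ has mean $\delta_{ll'}\mathrm{Tr}\,Q$ and variance $O(\|Q\|_2^2)$. The non–zero eigenvalues of $\Phi X'\Phi^T$ are therefore $\varrho/y_l+o(1)$, with $|y_l|\le\ell$.

For the remainder, separate $X''$ into its scalar and traceless parts and average over the eigenvectors. This gives

$$\mathbb E_o\|\Phi X''\Phi^T\|_2^2\le\Big(\frac{\mathrm{Tr}\,X''}K\Big)^2\|Q\|_2^2+C\,(\mathrm{Tr}\,Q)^2\,\frac{\|X''\|_2^2}{K^2}.$$

The invariance $U'\to e^{i\theta}U'$ implies that $K^{-1}\mathrm{Tr}\,X$ is a standard Cauchy variable. Also $K^{-1}\mathrm{Tr}\,X'$ is tight. So the first term tends to zero by (19). In the second term,
$$\mathbb E\,\frac{\|X''\|_2^2}{K^2}\le\int_{|y|>\ell}\frac{dy}{\pi^2y^2}=\frac2{\pi^2\ell}.$$

Let $K\to\infty$ and then $\ell\to\infty$. By Weyl's inequality, the ordered positive and negative eigenvalues of $\widetilde G$ converge in law to the numbers $\varrho/y_l$. Here $(y_l)$ is $\mathrm{Sine}_1$ and independent of $\varrho$. But the law of these eigenvalues does not depend on $K$. Hence the levels have the law of $(y_l/\varrho)$, and Theorem 1 is proved. ∎

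## 4. Correlations for General Extended Eigenfunctions

We now drop (W3). Only (W1) is used in Sec. 4.1, and (W2) is added in Sec. 4.2.

Throughout, $\beta=i$ and $z=i\eta$. By (1), the increments of the martingale (13) have rank one,

$$G_{k-1}-G_k=-\xi\,vv^T,\qquad\xi=\frac1{\alpha_k+d}-\frac1{i+d}.\tag{20}$$

Here $v$ and $d$ are the values of $\Gamma_x$ and $D(x)$ at $x=w_k$ in the system without the scatterer $k$. If $\mathrm{Im}\,d=0$, then $v=0$ and the increment vanishes. Otherwise the Cauchy integral gives

$$\mathbb E[\xi|\mathcal F_k]=\mathbb E[\xi^2|\mathcal F_k]=0,\qquad\mathbb E\big[|\xi|^2\big|\mathcal F_k\big]=\frac1{|i+d|^2\,\mathrm{Im}\,d}.\tag{21}$$

### 4.1 The Number Variance

The trace of (20) is $\Delta_k=-\xi\,v^Tv$. We bound it in two ways.

By (10), $|v^Tv|=|\partial_zd|\le\eta^{-1}\mathrm{Im}\,d$. Using (21), then (13) and Lemma 4, and finally (6), we find

$$\mathbb E|\Delta_k|^2\le\frac1\eta\,\mathbb E\Big|\partial_z\frac1{i+d}\Big|\le\frac1\eta\,\mathbb E|f'(i\eta)|=o(\eta^{-2}),$$

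uniformly in $k$ and $K$.

On the other hand, $|\Delta_k|\le\|G_{k-1}-G_k\|_2$. Since martingale increments are orthogonal,
$$\sum_{k>k_0}\mathbb E|\Delta_k|^2\le\mathbb E\|G_{k_0}\|_2^2 .$$
For $k_0=\lceil s\eta\rceil$, Lemma 6(a) bounds this by $\epsilon(s)/\eta$, where $\epsilon(s)\to0$ as $s\to\infty$. Together,

$$\mathbb E\,|\mathrm{Tr}\,\mathrm{Im}\,G_0-\mathrm{Tr}\,\mathrm{Im}\,G_K|^2\le\lceil s\eta\rceil\,o(\eta^{-2})+\frac{\epsilon(s)}\eta .$$

As $K\to\infty$, the variable on the left converges in law to $\mathrm{Tr}\,\mathrm{Im}\,G-\pi\varrho$, by Lemmas 4 and 6(b). By Fatou's lemma this limit is square integrable for all $\eta\ge1$, and

$$\mathbb E\Big(\sum_j\frac{\eta}{\lambda_j^2+\eta^2}-\pi\varrho\Big)^2=o(1/\eta),\qquad\eta\to\infty .\tag{22}$$

The stationary random measure $\mathcal N(dt)-\varrho\,dt$ is thus locally square integrable. Its spectral measure $\nu$, the form factor, satisfies $\int(1+\tau^2)^{-1}d\nu<\infty$. Equation (22) reads $\int e^{-2\eta|\tau|}d\nu=o(1/\eta)$, so that $\nu[-\tau,\tau]=o(\tau)$ as $\tau\to0$. A dyadic decomposition now yields

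$$\mathbb E(\mathcal N[0,T]-\varrho T)^2\le\int\min(T^2,4\tau^{-2})\,d\nu(\tau)=o(T).$$

This is Theorem 2(a). ∎

### 4.2 Level Repulsion

For $0<\eta\le1$ define

$$Z_k=(\mathrm{Tr}\,\mathrm{Im}\,G_k)^2-\mathrm{Tr}\,(\mathrm{Im}\,G_k)^2\ \ge0 .$$

By Lemma 4, we may count $n_\eta$ in the system with $k=0$. Since $Z_0$ is a sum over pairs of distinct levels,

$$n_\eta(n_\eta-1)\le4\eta^2Z_0 .\tag{23}$$

Equations (20) and (21) show that $Z$ is a supermartingale as the absorbers are replaced by real scatterers:

$$\mathbb E[Z_{k-1}|\mathcal F_k]-Z_k=\tfrac12\,\mathbb E\big[|\xi|^2\big|\mathcal F_k\big]\,\big(|v^Tv|^2-\|v\|^4\big)\le0 .\tag{24}$$

Fix $\epsilon\le1/4$ and consider the events

$$B_k=\big\{\|G_k(i)\|_2\le\epsilon,\ \ |\mathrm{Tr}\,\mathrm{Im}\,G_k(i)-\pi\varrho|\le\epsilon\big\}\in\mathcal F_k .$$

By Lemma 6 we can fix $k$ such that $\mathbb P(B_k^c)\le\epsilon$ for all $K\ge k$. We treat $B_k^c$ and $B_k$ separately.

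*The complement of $B_k$.* By (14), $|Z_k-\pi^2\varrho^2|\le C\epsilon$ on $B_k$, where $C$ depends only on $\varrho_0$. The same holds for $Z_K$ on $B_K$. Using (24) twice, we obtain

$$\mathbb E[Z_0;B_K\setminus B_k]\le\mathbb E[Z_k;B_K\setminus B_k]\le\mathbb E[Z_K;B_K]-\mathbb E[Z_k;B_K\cap B_k]\le C'\epsilon .$$

At fixed $\eta$, the law of $Z_0$ does not depend on $K$. It is integrable by Sec. 4.1, because $Z_0\le\eta^{-2}(\mathrm{Tr}\,\mathrm{Im}\,G_0(i))^2$. Since $\mathbb P(B_K^c)\to0$, we have for every $\eta\le1$

$$\limsup_{K\to\infty}\mathbb E[Z_0;B_k^c]\le C'\epsilon .\tag{25}$$

*The event $B_k$.* Here we show that close levels must be visible at the first $k$ scatterers. From (7),

$$G_0=G_k+\Theta\,\widetilde\Psi^T .$$

The matrix $\Theta$ consists of the first $k$ columns of $\Psi_0$, multiplied by $\alpha_a-i$. The matrix $\widetilde\Psi$ consists of the first $k$ columns of $\Psi_k$. On $B_k$, equations (9) and (14) give $\|\widetilde\Psi\|^2\le\|G_k\|\le1/2$.

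The operator $G_0(i\eta)$ has $n_\eta$ singular values of size at least $1/(\sqrt2\,\eta)$. Hence $\Theta$ has $n_\eta$ singular values of size at least $1/(4\eta)$. The principal $2\times2$ minors of $\eta\,\Theta^*\Theta$ therefore sum to at least $n_\eta(n_\eta-1)/(512\eta^2)$.

By (4), $\eta\,\Psi_0^*\Psi_0=-\mathrm{Im}\,R_0$. The block of $R_0$ with indices $a,b$ is $(\mathrm{diag}(\alpha_a,\alpha_b)+M)^{-1}$. Here $M$ is the Green matrix at $w_a,w_b$ in the presence of the other $K-2$ scatterers. Consequently, on $B_k$,

$$\frac{n_\eta(n_\eta-1)}{\eta^2}\le512\sum_{a<b\le k}\frac{(1+\alpha_a^2)(1+\alpha_b^2)\,\det\mathrm{Im}\,M}{|\det(\mathrm{diag}(\alpha_a,\alpha_b)+M)|^2}.$$

The factors $1+\alpha^2$ cancel the Cauchy weights. The integral over $\alpha_a$ and $\alpha_b$ is done in Appendix B. By Lemma 4, $M$ has the law of the matrix $\mathsf G(i\eta)$ of two probes, for every $K$. Thus

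$$\frac{\mathbb E[n_\eta(n_\eta-1);B_k]}{\eta^2}\le256\,k^2\ \mathbb E\sqrt{\frac{\det\mathrm{Im}\,\mathsf G(i\eta)}{\det\mathrm{Im}\,\mathsf G(i\eta)+|\mathsf G_{12}(i\eta)|^2}} .\tag{26}$$

As $\eta\to0$ we have $\mathrm{Im}\,\mathsf G(i\eta)\to0$ almost surely, while $\mathsf G_{12}(0)\ne0$ by Lemma 5(b). So the right hand side of (26) tends to zero by dominated convergence.

We combine (23), (25) and (26), and take the limits $K\to\infty$, $\eta\to0$ and $\epsilon\to0$ in this order. This proves Theorem 2(b). ∎

## 5. Summary and Conclusion

We considered time reversal invariant billiards with many point scatterers of random position and strength, under the a priori bounds (A1) and (A2). In this setting, the two hypotheses of Refs. [6, 7] are not independent: Gaussian amplitudes of the single eigenfunctions of the disordered billiard already enforce GOE correlations. One need not even know the amplitude distribution. For extended states it is enough that one number, the $L^1$ norm, does not fluctuate. This agrees with the $\sigma$–model, in which the fluctuations of the eigenfunction moments and the deviations from random matrix theory both disappear at infinite conductance [4].

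Without self–averaging, extended states still repel and have zero compressibility. This justifies, in a weak form, the inference from uncorrelated levels to localization drawn in Ref. [7]. Poisson statistics of positive density is possible only if part of the mass of the eigenfunctions concentrates on a vanishing fraction of the volume.

The method gives no rates and needs the energy average. It also needs scatterers whose strengths can take all values, although they may be a vanishing minority among the others. Billiards containing only identical scatterers, Anderson models with bounded potential, and broken time reversal invariance are not covered.

## Appendix A. The Anderson Model

We prove Corollary 3. Take the Anderson Hamiltonian as $H_0$ and let $\sigma$ be the Cauchy density. A scatterer adds $1/\alpha$ to the potential at a uniformly chosen site.

Let $h$ be the density of $v_x+1/\alpha$ divided by that of $v_x$. One scatterer multiplies the joint density of the potential by $V^{-1}\sum_xh(v_x)$. By the law of large numbers, the $L^1$ distance $\epsilon_V$ of this factor from one tends to zero. Choose $L\to\infty$ with $L\epsilon_V\to0$. The models with and without scatterers are then at total variation distance at most $L\epsilon_V$. They have the same microscopic limits, and each of (W1)–(W3) holds for both or for neither.

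Finally, condition on the scatterers and on all potentials except $v_x$. Then $G(x,x;z)=1/(v_x-b)$ for some $b$ with $\mathrm{Im}\,b>0$. If the single–site density is bounded by $C_0$, this gives Wegner's bound [26] and a tail bound,
$$\mathbb E\,\mathrm{Im}\,G(x,x;z)\le\pi C_0,\qquad\mathbb P(|G(x,x;z)|>s)\le2C_0/s .$$
These imply (A1) and (A2). ∎

## Appendix B. The Integral over Two Strengths

Let $M$ be a complex symmetric $2\times2$ matrix with $\mathrm{Im}\,M>0$, and put $\delta=\det\mathrm{Im}\,M$. Then

$$\frac1{\pi^2}\iint\frac{\delta\ d\alpha_1\,d\alpha_2}{|(\alpha_1+M_{11})(\alpha_2+M_{22})-M_{12}^2|^2}=\sqrt{\frac{\delta}{\delta+|M_{12}|^2}} .$$

The upper bound one is Minami's lemma [10]. To obtain the value, write $y_a=\mathrm{Im}\,M_{aa}$, $M_{12}=p+iq$ and $t=\alpha_2+\mathrm{Re}\,M_{22}$. The integration over $\alpha_1$ leaves

$$\frac\delta\pi\int\frac{dt}{y_1t^2-2pq\,t+y_1y_2^2+(p^2-q^2)y_2}=\frac{\delta}{\sqrt{(y_1y_2-q^2)(y_1y_2+p^2)}} .$$

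Since $\delta=y_1y_2-q^2$, this is the stated value. If $\delta=0$, the integrand vanishes almost everywhere, and the square root in (26) is read as zero.
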